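# Universal Approximation for MCMC-Net: A Short Proof without a Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC-Net, introduced by Majee, Abhishek, Strauss and Khan, speeds up Bayesian inversion by replacing the forward map with a neural network that reads the unknown function on a grid. Its main theorem says that such networks approximate the forward maps of electrical impedance tomography and quantitative photoacoustic tomography in mean square under the prior. We prove this theorem in three short steps, using only elementary facts about integrals and Hilbert spaces. The proof needs no decoder, no compact set of parameters, no Fourier transform and no earlier universal approximation theorem. It applies to every prior and every square-integrable forward map, and it yields a ReLU network with two hidden layers. We also deduce the Hellinger convergence of the surrogate posterior, with an explicit constant.

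## 1. Introduction

A Markov chain Monte Carlo (MCMC) sampler for an inverse problem governed by a partial differential equation must solve that equation at every step. Majee, Abhishek, Strauss and Khan [1] avoid this cost by training a network to imitate the solver. They justify the method by a universal approximation theorem [1, Theorem 2], from which they derive convergence of the posterior [1, Theorem 3]. This paper gives simpler proofs of both results.

### 1.1. Background

We know of three ways to prove mean-square approximation by networks whose inputs are functions.

*(i) Reduction to a compact set.* The proof in [1] chooses a compact set of nearly full prior mass and decodes the grid values by trigonometric interpolation. It then needs interpolation estimates, compactness of the set of all interpolants, a modulus of continuity for the forward map, and a finite-dimensional universal approximation theorem. The closest earlier statement is due to Lanthaler, Mishra and Karniadakis [2, Theorem 3.1]. It already covers measurable operators, by combining Lusin's theorem with the operator approximation theorem of Chen and Chen [3].

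*(ii) Duality.* Hornik [4] shows that a function annihilating all networks defines a measure with zero Fourier transform, and therefore vanishes. Galimberti [5, Theorem 2.2] carries this argument to Fréchet spaces. A further step is then needed to make the input finite-dimensional.

*(iii) Conditioning.* Gonon and Ortega [6, Corollary III.6] condition on finitely many observations, and then apply martingale convergence, the Doob–Dynkin lemma and Hornik's theorem. See also Arandjelović and Schmock [7, Theorem 3.8].

Each route depends on an earlier universal approximation theorem or on Fourier uniqueness. Some of them give more than [1] asks for, such as a single hidden layer or general activation functions.

Our route is to approximate sets. Write $r_+=\max(r,0)$. The function

$$
w\longmapsto\Big(1-\lambda\sum_{i=1}^m\big(w(\xi_i)-t_i\big)_+\Big)_+
$$

is a ReLU network of finitely many values of $w$. As $\lambda\to\infty$, it tends to the indicator of $\{w: w(\xi_i)\le t_i\text{ for all }i\}$. These indicators are closed under multiplication and generate the Borel sets, so their span is dense.

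The ingredients are classical. Imitating the indicator of a box with two hidden layers is folklore in finite dimensions; see [8]. Step 1 of our proof is a version of the Sierpiński–Dynkin monotone class argument [9, Chapter 1], which has also been used for signature features (see the discussion in [10, Remark 3.14]). Step 2 is the standard identification of the cylindrical and Borel $\sigma$-algebras. Our point is that these devices, applied directly on the function space, are enough for the whole theorem. We prove each of them in full.

### 1.2. Contribution

- We give a self-contained proof of the approximation theorem of [1], with the same grid encoder. It holds on every sufficiently fine grid, and the number of hidden neurons does not grow under refinement.
- The prior is arbitrary and the forward map need not be continuous. This is useful because the level-set parametrization is discontinuous.
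- We bound the Hellinger error by one projection inequality, without comparing normalizing constants.

### 1.3. Organization

Section 2 fixes the Bayesian setting, and Section 3 recalls the two forward maps that appear in the theorem of [1]. Section 4 proves the approximation theorem and the convergence of the posterior. Section 5 concludes. Appendix A verifies the properties of the forward maps that we use, and Appendix B rewrites our network as a convolutional one.

## 2. Bayesian Inverse Problems

### 2.1. The parameter space and the posterior

Let $D$ be a compact metric space. Let $X$ be a separable Hilbert space of continuous real functions on $D$ for which every evaluation $w\mapsto w(\xi)$ is continuous. The prior $\mu_0$ is any Borel probability measure on $X$.

The data space is $Y=\mathbb R^k$ with the Euclidean norm $|\cdot|$. For matrix data this is the Frobenius norm. Given a Borel map $\mathcal G:X\to Y$, we observe

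$$
y=\mathcal G(w)+\eta,\qquad \eta\sim N(0,\tau^2 I),\quad \tau>0,
$$

with $\eta$ independent of $w$. The posterior $\mu^y$ is given by

$$
\frac{d\mu^y}{d\mu_0}=\frac{e^{-\Phi}}{Z_y},\qquad
\Phi(w)=\frac{|y-\mathcal G(w)|^2}{2\tau^2},\qquad
Z_y=\int_X e^{-\Phi}\,d\mu_0\in(0,1]. \tag{1}
$$

### 2.2. The surrogate posterior

Replacing $\mathcal G$ in (1) by a Borel surrogate $\mathcal G_\theta$ defines $\Phi_\theta$, $Z_y^\theta$ and $\mu^y_\theta$. As in [1], the two posteriors are compared in the Hellinger distance:

$$
|\mu^y-\mu^y_\theta|_{\rm Hell}^2
=\frac12\int_X\Bigg(\frac{e^{-\Phi/2}}{\sqrt{Z_y}}-\frac{e^{-\Phi_\theta/2}}{\sqrt{Z^\theta_y}}\Bigg)^2d\mu_0 . \tag{2}
$$

## 3. The Two Imaging Inverse Problems

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. In both problems, $w$ determines a coefficient $q_w$ in

$$
L^2_\Lambda=\{q\in L^2(\Omega):\Lambda^{-1}\le q\le\Lambda\ \text{a.e.}\}
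$$

for a fixed $\Lambda\ge1$. The forward map is $\mathcal G(w)=G(q_w)$, where $G$ sends a coefficient to its measurements.

### 3.1. Electrical Impedance Tomography

For electrical impedance tomography (EIT), take $D=\overline\Omega$ and $X=H^s(\Omega)$ with $s>d/2$, so that grid values are defined. In the plane this is the condition $s>1$ of [1]. Given levels $-\infty=c_0<c_1<\dots<c_M=\infty$ and conductivities $\sigma_i>0$, put

$$
q_w(x)=\sigma_i\quad\text{when }c_{i-1}\le w(x)<c_i .
$$

The map $w\mapsto q_w$ is discontinuous if $\sigma_1\neq\sigma_2$, as the constant functions $c_1-1/n\to c_1$ show.

Let $e_1,\dots,e_L\subset\partial\Omega$ be the electrodes, with contact impedances $z_l>0$. Let $\mathbb R^L_0$ denote the vectors with zero sum. For a current pattern $I\in\mathbb R_0^L$, the complete electrode model asks for $(u,U)\in H^1(\Omega)\times\mathbb R_0^L$ such that

$$
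\int_\Omega q\,\nabla u\cdot\nabla v\,dx+\sum_{l=1}^L\frac1{z_l}\int_{e_l}(u-U_l)(v-V_l)\,dS=I\cdot V \tag{3}
$$

for all $(v,V)$ in the same space. The form on the left is bounded and coercive on this space, uniformly in $q\in L^2_\Lambda$ [11]. Hence (3) has a unique solution. The matrix $G(q)$ collects the voltages $U$ for a fixed finite list of current patterns.

### 3.2. Quantitative Photoacoustic Tomography

For quantitative photoacoustic tomography (QPAT), let $d=2$. Take $D$ to be $N$ disjoint copies of the circle $\mathbb T$, and $X=H^\beta(\mathbb T)^N$ with $\beta>1/2$. With fixed centers $x^{(i)}$, the parameter $w=(w_1,\dots,w_N)$ describes the star-shaped inclusions

$$
A_i(w)=\big\{x^{(i)}+r\,e^{w_i(\vartheta)}(\cos\vartheta,\sin\vartheta):0\le r\le1,\ \vartheta\in\mathbb T\big\}.
$$

Put $A_{N+1}(w)=\Omega\setminus\bigcup_{i\le N}A_i(w)$ and $q_w=\sum_{i\le N+1}\kappa_i\mathbb I_{A_i(w)}$, with constants $\kappa_i>0$.

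Fix $\rho\in L^2_\Lambda$, $g\in H^{1/2}(\partial\Omega)$ and orthonormal functions $\chi_1,\dots,\chi_{N_d}\in L^2(\Omega)$. Let $u\in H^1(\Omega)$ solve

$$
-\nabla\cdot(\rho\nabla u)+qu=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{4}
$$

Then $G(q)=(\langle qu,\chi_l\rangle)_{l\le N_d}$.

We need only one fact about these two models.

**Lemma 1.** *The maps $\mathcal G_{\rm EIT}$ and $\mathcal G_{\rm QPAT}$ are bounded and Borel measurable. In particular, they are square integrable under every prior.*

Such properties are known, and [1] takes the corresponding input from the literature; see [12, 13]. For completeness, Appendix A contains a proof.

## 4. Neural Networks for Operator Approximation

### 4.1. Approximating the forward operator

The surrogate has the form $\mathcal G_\theta=\mathcal A\circ\mathcal E_P$, with the following two factors.

**Encoder.** Fix a sequence of grids $\{x^P_1,\dots,x^P_P\}\subset D$, indexed by their sizes $P\to\infty$. We require only that the distance from each point of $D$ to the grid tend to zero. Regular grids with vanishing spacing qualify, whether or not they are nested. The encoder is the continuous linear map

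$$
\mathcal E_P:X\to\mathbb R^P,\qquad \mathcal E_P(w)=\big(w(x_1^P),\dots,w(x_P^P)\big).
$$

**Approximator.** We use the continuous maps $\mathcal A:\mathbb R^P\to Y$ given by

$$
\mathcal A(z)=\sum_{j=1}^J a_j\Big(1-\lambda\sum_{i=1}^m\big(z_{p(j,i)}-t_{ji}\big)_+\Big)_+ , \tag{5}
$$

where $a_j\in Y$, $\lambda>0$, $t_{ji}\in\mathbb R$ and $p(j,i)\in\{1,\dots,P\}$. This is a ReLU network with two hidden layers, of widths $Jm$ and $J$.

**Theorem 2.** *Let $\mu_0$ be a Borel probability measure on $X$, and let $\mathcal G:X\to Y$ be Borel with $\int_X|\mathcal G|^2d\mu_0<\infty$. In particular, $\mathcal G$ may be $\mathcal G_{\rm EIT}$ or $\mathcal G_{\rm QPAT}$. For every $\epsilon>0$ and all sufficiently large $P$, there is a network $\mathcal A$ of the form (5) such that*

$$
\|\mathcal G-\mathcal A\circ\mathcal E_P\|_{L^2(\mu_0)}\le\epsilon .
$$

*Only the indices $p(j,i)$ depend on $P$.*

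*Proof:* Call a set of the form

$$
Q=\{w\in X: w(\xi_1)\le t_1,\dots,w(\xi_m)\le t_m\},\qquad m\ge1,\ \xi_i\in D,\ t_i\in\mathbb R,
$$

a *box*. Call a finite linear combination of indicators of boxes a *step function*. The intersection of two boxes is a box, so the product of two step functions is a step function. Let $\mathcal V$ be the closure of the step functions in $L^2(\mu_0)$, and let $\mathcal S$ be the family of Borel sets $B$ with $\mathbb I_B\in\mathcal V$.

*Step 1: $\mathcal S$ is a $\sigma$-algebra.* By dominated convergence, $\mathcal S$ is closed under countable increasing unions. It therefore contains $X=\bigcup_n\{w: w(\xi)\le n\}$, and so it is closed under complements.

It remains to treat finite intersections. For $B,C\in\mathcal S$, take step functions $f_n\to\mathbb I_B$ and $g_l\to\mathbb I_C$ in $L^2(\mu_0)$. Each $f_ng_l$ lies in $\mathcal V$. Since $g_l$ is bounded, letting $n\to\infty$ gives $\mathbb I_Bg_l\in\mathcal V$. Letting $l\to\infty$ then gives $B\cap C\in\mathcal S$.

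*Step 2: $\mathcal S$ contains every Borel set.* The vectors $v\in X$ for which $\langle\cdot,v\rangle$ is $\mathcal S$-measurable form a closed subspace. Since boxes belong to $\mathcal S$, this subspace contains the vectors representing the evaluations $w\mapsto w(\xi)$. A function orthogonal to all of these vanishes on $D$, so the subspace is $X$.

Consequently, for $u\in X$ and an orthonormal basis $(\varphi_n)$, the function $w\mapsto\|w-u\|^2=\sum_n\langle w-u,\varphi_n\rangle^2$ is $\mathcal S$-measurable. Thus $\mathcal S$ contains all open balls, and by separability all Borel sets.

*Step 3: from boxes to the network.* Simple functions are dense in $L^2(\mu_0)$, so Step 2 gives $\mathcal V=L^2(\mu_0)$. Applying this to each component of $\mathcal G$, we find $a_j\in Y$ and boxes $Q_j=\{w:w(\xi_{ji})\le t_{ji}\text{ for }i\le m\}$ with

$$
\Big\|\mathcal G-\sum_{j=1}^Ja_j\mathbb I_{Q_j}\Big\|_{L^2(\mu_0)}<\epsilon . \tag{6}
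$$

Here a common $m$ is obtained by repeating constraints. Define $\mathcal A$ by (5), with $\lambda\in\mathbb N$ and with $x^P_{p(j,i)}$ a grid point nearest to $\xi_{ji}$. Every $w\in X$ is continuous, so

$$
\lim_{\lambda\to\infty}\ \lim_{P\to\infty}\ \Big(1-\lambda\sum_{i=1}^m\big(w(x^P_{p(j,i)})-t_{ji}\big)_+\Big)_+=\mathbb I_{Q_j}(w).
$$

All these expressions lie in $[0,1]$. By dominated convergence, applied to each limit in turn, $\lim_\lambda\lim_P\|\mathcal G-\mathcal A\circ\mathcal E_P\|_{L^2(\mu_0)}$ equals the left side of (6). Fix $\lambda$ for which the inner limit is less than $\epsilon$. Then every sufficiently large $P$ works. $\square$

The statement of [1, Theorem 2] asks only for a continuous approximator, and its proof offers either a ReLU network or a deep convolutional network. Theorem 2 supplies the first. Appendix B obtains the second by rewriting (5).

### 4.2. Convergence of the posterior

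Hellinger stability under perturbations of the likelihood is well known [14, 15]. The idea of comparing the unnormalized square roots of the densities in $L^2$ appears, for example, in [16].

**Theorem 3.** *For all Borel maps $\mathcal G,\mathcal G_\theta:X\to Y$ and every $y\in Y$,*

$$
|\mu^y-\mu^y_\theta|_{\rm Hell}\le\frac{\|\mathcal G-\mathcal G_\theta\|_{L^2(\mu_0)}}{\tau\sqrt{2eZ_y}} .
$$

*Hence the surrogates of Theorem 2 satisfy $|\mu^y-\mu^y_\theta|_{\rm Hell}\to0$ as $\epsilon\to0$, uniformly for $y$ in bounded sets.*

*Proof:* Regard $f=e^{-\Phi/2}$ and $f_\theta=e^{-\Phi_\theta/2}$ as vectors in $L^2(\mu_0)$. Let $\alpha=\langle f,f_\theta\rangle/(\|f\|\,\|f_\theta\|)$, which lies in $[0,1]$. Expanding (2) gives

$$
|\mu^y-\mu^y_\theta|^2_{\rm Hell}=1-\alpha\le1-\alpha^2=\min_{t\in\mathbb R}\frac{\|f-tf_\theta\|^2}{\|f\|^2}\le\frac{\|f-f_\theta\|^2}{Z_y}.
$$

The function $r\mapsto e^{-r^2/(4\tau^2)}$ has Lipschitz constant $1/(\tau\sqrt{2e})$. Therefore $|f-f_\theta|\le|\mathcal G-\mathcal G_\theta|/(\tau\sqrt{2e})$ pointwise, which proves the bound. Finally, $Z_y$ is positive and continuous in $y$, so it is bounded away from zero on bounded sets. $\square$

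## 5. Conclusion

The approximation theorem behind MCMC-Net rests on two observations: networks of grid values imitate indicators of boxes, and these indicators span a dense subspace of $L^2(\mu_0)$. The differential equation enters only to show that the forward map is measurable and square integrable. The same proof therefore applies to any other model with these two properties. Like the theorem of [1], the result is qualitative. It gives no bound on the network size in terms of $\epsilon$ and does not address training.

## Appendix A. Boundedness and measurability of the forward maps

*Proof of Lemma 1:* We first show that for each $q\in L^2_\Lambda$ there is $h\in L^2(\Omega)$ such that

$$
|G(q')-G(q)|\le\|(q'-q)h\|_{L^2(\Omega)}\qquad\text{for all }q'\in L^2_\Lambda. \tag{7}
$$

Primes denote solutions with coefficient $q'$.

For EIT, subtract the two equations (3) and test with $(u'-u,U'-U)$. Coercivity gives $|U'-U|\le C\|(q'-q)\nabla u\|_{L^2}$. Summing the squares over the current patterns gives (7), with $h=C(\sum|\nabla u|^2)^{1/2}$.

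For QPAT, subtract the two equations (4) and test with $\delta=u'-u\in H_0^1(\Omega)$. This gives

$$
\int_\Omega\big(\rho|\nabla\delta|^2+q'\delta^2\big)\,dx=\int_\Omega(q-q')u\,\delta\,dx ,
$$

so $\|\delta\|_{L^2}\le\Lambda\|(q'-q)u\|_{L^2}$. Since $q'u'-qu=q'\delta+(q'-q)u$, Bessel's inequality gives (7) with $h=(1+\Lambda^2)u$.

For every $R\ge0$, the right side of (7) is at most

$$
R\,\|q'-q\|_{L^2}+\Lambda\,\|h\,\mathbb I_{\{|h|>R\}}\|_{L^2}.
$$

Taking $R=0$ with $q$ fixed shows that $G$ is bounded. Taking $R$ large shows that $G$ is continuous at $q$.

It remains to check that $w\mapsto q_w$ is Borel from $X$ to $L^2(\Omega)$. Convergence in $X$ implies uniform convergence, by the Sobolev embedding. For EIT it follows that $(w,x)\mapsto w(x)$ is continuous. For QPAT it follows that the sets $\{(w,x):x\in A_i(w)\}$, $i\le N$, are closed, because $(r,\vartheta)$ ranges over a compact set. In both cases, $(w,x)\mapsto q_w(x)$ is jointly Borel.

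By Tonelli's theorem, $w\mapsto\|q_w-q\|^2_{L^2}$ is then Borel for every $q\in L^2(\Omega)$. Preimages of balls are therefore Borel, which suffices because $L^2(\Omega)$ is separable. $\square$

## Appendix B. Convolutional form of the approximator

The convolutional networks invoked in [1] are those of Zhou [17]. Fix a filter length $S\ge2$. For a polynomial $\pi(\zeta)=\sum_l\pi_l\zeta^l$ and a vector $h\in\mathbb R^n$ extended by zeros, put $(\pi*h)_i=\sum_l\pi_lh_{i-l}$. A *layer* is a map

$$
\mathbb R^n\to\mathbb R^{n+S},\qquad h\mapsto(\pi*h-b)_+,\qquad\deg\pi\le S,
$$

in which all entries of $b$ other than the first $S$ and the last $S$ are equal. The all-ones vector $\mathbf 1$ has this form, and so does $\pi*\mathbf 1$. A convolutional network is a composition of layers followed by a linear map into $Y$.

**Proposition 4.** *The error bound of Theorem 2 also holds, for all sufficiently large $P$, with a convolutional network in place of (5).*

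*Proof:* We use the factorization device of [17]: given a nonzero real polynomial $F$, a constant $B_0$ and a bounded set of vectors $h$, some composition of layers sends $h+B_0\mathbf 1$ to $(F*h)_+$ throughout that set.

To prove this, write $F=\pi^{(n)}\cdots\pi^{(1)}$ with real factors of degree at most two. Put $h^{(0)}=h$ and $h^{(l)}=\pi^{(l)}*h^{(l-1)}$. For $0<l<n$, choose $B_l$ so that $h^{(l)}+B_l\mathbf 1\ge0$ on the bounded set, and put $B_n=0$. The layer with filter $\pi^{(l)}$ and bias $B_{l-1}\,\pi^{(l)}*\mathbf 1-B_l\mathbf 1$ sends $h^{(l-1)}+B_{l-1}\mathbf 1$ to $(h^{(l)}+B_l\mathbf 1)_+$. These $n$ layers form the required composition.

Now take $\mathcal A$ from Theorem 2 with error $\epsilon/2$, and put $K=P+1$. For inputs $z\in[-R,R]^P$, build a network $\mathcal A_R$ in four stages.

1. One layer with filter $1$ produces $\tilde z+R\mathbf 1$, where $\tilde z=(z,1,0,\dots,0)$.
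2. Entry $rK$ of $F*\tilde z$ is $\sum_{l=1}^KF_{rK-l}\tilde z_l$. Different values of $r$ involve disjoint sets of coefficients. So we can choose $F$ to make this entry equal to $\lambda(z_{p(j,i)}-t_{ji})$ whenever $r=(j-1)m+i$. The device above produces $(F*\tilde z)_+$.
3. Apply the device again, with the polynomial $1+\zeta^K+\dots+\zeta^{(m-1)K}$ and $B_0=0$. Entry $jmK$ becomes $\lambda\sum_i(z_{p(j,i)}-t_{ji})_+$.
4. Apply the layer $h\mapsto(\mathbf 1-h)_+$, followed by the linear map $h\mapsto\sum_ja_jh_{jmK}$.

By construction, $\mathcal A_R=\mathcal A$ on $[-R,R]^P$. For every $z\in\mathbb R^P$, the last layer receives a nonnegative vector, so its outputs lie in $[0,1]$. Both networks are therefore bounded everywhere by $\sum_j|a_j|$, and

$$
\|(\mathcal A_R-\mathcal A)\circ\mathcal E_P\|_{L^2(\mu_0)}\le2\Big(\sum_j|a_j|\Big)\,\mu_0\big(\{w:\mathcal E_P(w)\notin[-R,R]^P\}\big)^{1/2}.
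$$

The right side is less than $\epsilon/2$ for large $R$. $\square$
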